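# The Exact Minimax Regret of Context-Aware Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A context-aware model predictive controller (MPC) turns language-model outputs into disturbance forecasts through a last layer that is tuned online. For linear-quadratic systems, Wu, Ai, Bartels and Li bounded the regret of such tuning by $O(\sqrt{T\log T})$. We determine the minimax regret of their problem, including its leading constant. For every stabilizable system, every prediction horizon $k$, and $p$ tunable parameters, it equals $(\sigma_k^2+o(1))\,p\ln T$, where $\sigma_k$ is the best constant in a martingale inequality associated with the closed loop. For scalar systems we compute $\sigma_k$ for all $k$ and give an explicit tuning rule that attains the long-horizon constant. For general systems, a least-squares rule achieves regret $O(\min\{p\log T,\sqrt T\})$ uniformly in $k$.

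## I. Introduction

A microgrid controller has to schedule its battery before it knows the coming imbalance between generation and load. Schedules and logs often announce that imbalance in words. InstructMPC [1] passes such text through a large language model (LLM), converts the logits to forecasts with an affine last layer, and adjusts that layer as disturbances are observed.

The main theorem of [1], with its tailored loss, bounds the regret against the best fixed layer by $O(\sqrt{kT}+k+T\rho^k)$ for some $\rho<1$. A horizon $k$ of order $\log T$ then gives $O(\sqrt{T\log T})$. We ask how much regret is unavoidable on a given plant.

*a) Fast rates in online control.* Foster and Simchowitz [2] obtained $O(\log^3T)$ regret against linear feedback under adversarial disturbances, by a reduction to delayed exp-concave learning. In the present problem, that reduction or the delayed Newton method of [3] leads to order $p\log^2T$. Xu [4] recently proved $O(\log N)$ regret against $N$ policies for strongly convex costs. Applied to a cover of the parameter set, this approach leads to order $p\log T$. We therefore do not claim the logarithmic order as new. None of these results identifies the coefficient of $\log T$.

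*b) Sharp constants.* For online regression without dynamics, with labels in $[-Y,Y]$, the leading term $Y^2p\ln T$ is classical [5]–[7]. Forster and Warmuth [8] proved logarithmic upper bounds for predicting discounted sums. In control, Fiechtner and Blanchet [9] found a sharp expansion for independent disturbances with a common unknown law, against a controller that knows the law. Our disturbances and contexts are arbitrary, and our benchmark is chosen in hindsight. To our knowledge, no sharp constant was known for control in this setting.

We make three contributions.

1. **Exact Minimax Regret.** Theorem IV.1 gives the leading term $\sigma_k^2p\ln T$ for each plant and each $k$. The lower bound holds for all causal controllers.
2. **Efficient Tuning at Every Horizon.** Theorem IV.2 removes both $\sqrt k$ and $T\rho^k$ from the dimension-free bound of [1]. It also reaches order $p\log T$ with one quadratic program per step.
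3. **Explicit Solution for the Microgrid.** Theorem V.1 evaluates the constant for scalar plants and attains its long-horizon value with an explicit rule.

## II. Preliminaries and Problem Formulation

### A. Energy Management Model

We use the model of [1]. With $[T]=\{0,\dots,T-1\}$, the dynamics and cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J=\sum_{t\in[T]}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)+x_T^\top Px_T .$$
Here $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $w_t\in\mathcal W=\{w:\|w\|\le W\}$. The matrix $P$ is the stabilizing solution of the discrete algebraic Riccati equation. A single battery corresponds to $A=B=1$.

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B\neq0$, and $Q,R\succ0$.

Define
$$S=R+B^\top PB,\quad K=S^{-1}B^\top PA,\quad F=A-BK,\quad \bar B=BS^{-1/2},\quad G_j=\bar B^\top(F^\top)^jP .$$
Then $P\succ0$ and $F$ has spectral radius less than one. The range of each $G_j$ lies in the range of $G_0$.

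### B. Contextual MPC

Let $\mathcal T=\min\{t+k-1,T-1\}$. At time $t$ the controller receives logits $d_{t|t},\dots,d_{\mathcal T|t}$, chooses $u_t$, and then observes $w_t$. MPC with parameter $\theta$ minimizes the cost over $t,\dots,\mathcal T$, with terminal weight $P$ and forecasts $g_\theta(d_{\tau|t})$, and applies the first input.

**Assumption 2.** The set $\Theta\subset\mathbb R^p$ is compact and convex, with nonempty interior and diameter $D$. Each map $\theta\mapsto g_\theta(d)$ is affine, sends $\Theta$ into $\mathcal W$, and has a linear part of operator norm at most $L$, where $L>0$.

Write every input as $u_t=-Kx_t-S^{-1/2}a_t$, and set
$$\nu_t=\sum_{\tau=t}^{T-1}(F^\top)^{\tau-t}Pw_\tau,\qquad y_t=\bar B^\top\nu_t. \tag{1}$$
The following identity is known [10], [2]. Appendix A includes its short proof.

**Lemma 1.** *If $J^\star$ is the offline optimal cost, then $J-J^\star=\sum_t\|a_t-y_t\|^2$. MPC with parameter $\theta$ plays*
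$$a_t(\theta)=\sum_{\tau=t}^{\mathcal T}G_{\tau-t}\,g_\theta(d_{\tau|t})=:b_t+X_t\theta .$$

Thus $a_t(\theta)$ lies in the convex set $\mathcal A_k=\sum_{j<k}G_j\mathcal W$. We use the following finite constants, none of which depends on $k$, $p$ or $T$:
$$\kappa=L\sum_{j\ge0}\|G_j\|_{\rm F},\qquad M=W\sum_{j\ge0}\|PF^j\|,$$
$$\beta_0=\sum_{j\ge0}\|F^j\bar B\|,\quad \beta_1=\sum_{j\ge0}j\|F^j\bar B\|,\quad Y_0=W\sum_{j\ge0}\|G_j\|,\quad Y_1=W\sum_{j\ge0}j\|G_j\| .$$
In particular, $\|X_t\|_{\rm F}\le\kappa$, $\|\nu_t\|\le M$, and $\|y_t\|,\|a_t(\theta)\|\le Y_0$.

### C. Minimax Regret

An *instance* is a sequence of disturbances in $\mathcal W$ together with affine maps satisfying Assumption 2. Let $J(\theta)$ be the cost of MPC with fixed parameter $\theta$. The regret of a controller is
$$\mathrm{Reg}=J-\min_{\theta\in\Theta}J(\theta).$$
The minimax regret $\mathcal R_{T,k}$ is the infimum, over all causal and possibly randomized controllers, of the supremum of $\mathbb E\,\mathrm{Reg}$ over instances.

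A *tuning rule* is a controller that chooses $\theta_t\in\Theta$ after receiving the current logits and plays $a_t(\theta_t)$. Its regret is the quantity $J(\theta_{1:T})-J(\theta^\star)$ of [1].

## III. Least-Squares Tuning with Hints

The target $y_t$ depends on future disturbances. We avoid waiting for them by charging each disturbance to past decisions when it arrives.

The *trace* of a sequence $(\alpha_t)$ is $z_t=\sum_{\tau\le t}F^{t-\tau}\bar B\alpha_\tau$. A *hint* $\mu_t\in\mathbb R^n$ is a guess of $\nu_t$ made at time $t$, and we put $\mu_T=0$. Define
$$\bar y_t=\bar B^\top\mu_t,\qquad \delta_t=Pw_t+F^\top\mu_{t+1}-\mu_t. \tag{2}$$
Then $\nu_t-\mu_t=\sum_{\tau\ge t}(F^\top)^{\tau-t}\delta_\tau$. Exchanging sums gives
$$\sum_t\alpha_t^\top(y_t-\bar y_t)=\sum_tz_t^\top\delta_t. \tag{3}$$

> **Algorithm 1.** Fix $\lambda>0$ and $\theta^\circ\in\Theta$. Set $Z_{-1}=0$ and $V_{-1}=\lambda I$. For $t\in[T]$:
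>
> 1. Receive the logits. Set $Z_t=FZ_{t-1}+\bar BX_t$ and $V_t=V_{t-1}+X_t^\top X_t$.
> 2. Choose a hint $\mu_t$. If $t\ge1$, set $\xi_{t-1}=Z_{t-1}^\top\delta_{t-1}$.
> 3. Let $\theta_t$ minimize over $\Theta$ the function
> $$\Psi_t(\theta)=\lambda\|\theta-\theta^\circ\|^2+\sum_{\tau\le t}\|a_\tau(\theta)-\bar y_\tau\|^2-2\sum_{\tau<t}\xi_\tau^\top\theta .$$
> 4. Apply MPC with parameter $\theta_t$ and observe $w_t$.

The algorithm combines the Vovk–Azoury–Warmuth forecaster [5], [6] with hints [11], [12] and eligibility traces [13], [8]. Write $\|v\|_V^2=v^\top Vv$. The next lemma is proved in Appendix A.

**Lemma 2.** *Fix any hints and the resulting $\theta_t$. For any actions $(a_t)$, let $e_t=\sum_{\tau\le t}F^{t-\tau}\bar B\,(a_\tau(\theta_t)-a_\tau)$. The regret of these actions satisfies*
$$\mathrm{Reg}\le\lambda D^2+\sum_t\|\xi_t\|^2_{V_t^{-1}}+2\sum_te_t^\top\delta_t+\sum_t\Big(\|a_t-\bar y_t\|^2-\|a_t(\theta_t)-\bar y_t\|^2\Big). \tag{4}$$

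The last sum vanishes for Algorithm 1.

Put $r_t^2=\operatorname{tr}(X_tV_t^{-1}X_t^\top)$, with $r_t=0$ outside $[T]$. Since $r_t^2=\operatorname{tr}(I-V_t^{-1}V_{t-1})\le\ln\det V_t-\ln\det V_{t-1}$, we have
$$\sum_tr_t^2\le\Lambda_T:=p\ln\Big(1+\frac{\kappa^2T}{\lambda p}\Big). \tag{5}$$

## IV. Theoretical Guarantee

A *scenario* of length $\ell$ consists of a finite probability space, a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_\ell$, and $\mathcal F_{t+1}$-measurable disturbances $w_t\in\mathcal W$ for $t<\ell$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and define $\nu_t$ and $y_t$ by (1) with $T=\ell$. The scenario is *$k$-representable* if $\mathbb E_ty_t\in\mathcal A_k$ for all $t$. This means that a $k$-step forecast can produce the best causal action.

**Definition 1.** The *innovation gain* $\sigma_k$ is the least nonnegative constant such that
$$\mathbb E\Big(\sum_t\alpha_t^\top(y_t-\mathbb E_ty_t)\Big)^2\le\sigma_k^2\,\mathbb E\sum_t\|\alpha_t\|^2 \tag{6}$$
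for all $k$-representable scenarios of any length and all $\mathcal F_t$-measurable $\alpha_t\in\mathbb R^m$. The gain $\sigma_\infty$ is defined in the same way over all scenarios.

In a scenario we always use the hints $\mu_t=\mathbb E_t\nu_t$. By backward induction, they are the only adapted hints with $\mu_\ell=0$ and $\mathbb E_t\delta_t=0$ for all $t$. The *innovations* $\delta_t=\mathbb E_{t+1}\nu_t-\mathbb E_t\nu_t$ satisfy $\mathbb E_t\|\delta_t\|^2\le M^2$. By (3) and orthogonality of martingale differences, (6) is equivalent to
$$\mathbb E\sum_t(z_t^\top\delta_t)^2\le\sigma_k^2\,\mathbb E\sum_t\|\alpha_t\|^2. \tag{7}$$

Young's convolution inequality gives $\sigma_\infty\le M\beta_0$. A single symmetric disturbance gives $\sigma_1\ge W\|G_0\|>0$. Every scenario of length $\ell$ is $\ell$-representable, so $\sigma_k\uparrow\sigma_\infty$.

*a) Minimax regret.* In asymptotic statements, the plant, $W$, $L$ and $\Theta$ are fixed.

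**Theorem IV.1.** *Under Assumptions 1 and 2, the following hold.*

*(i) For all $k$, $T$ and $\lambda>0$, there is a deterministic tuning rule such that, on every instance,*
$$\mathrm{Reg}\le\sigma_\infty^2\,p\ln\Big(1+\frac{\kappa^2T}{\lambda p}\Big)+\mathcal E_\lambda,\qquad \mathcal E_\lambda:=\lambda D^2+\frac{2M^2\beta_0\beta_1\kappa^2p}{\lambda}.$$

*(ii) As $T\to\infty$, uniformly in $k\ge1$,*
$$\mathcal R_{T,k}=(\sigma_k^2+o(1))\,p\ln T .$$

*Proof.* We use minimax duality, as in [14], [15]. A deterministic strategy maps observed histories into a compact convex set. This set is $\Theta$ for tuning rules, and we take it to be $\{a:\|a\|\le Y_0\}$ for general controllers. The strategies form a compact convex set in the product topology. By Lemma 1, the regret on each instance is a continuous convex function of finitely many coordinates of the strategy.

Suppose every finitely supported distribution on instances admits a strategy with expected regret at most $b$. The minimax theorem then gives, for each finite set of instances, a strategy with regret at most $b$ on that set. By compactness, one strategy has regret at most $b$ on all instances.

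Fix such a distribution. It defines a scenario in which $\mathcal F_t$ is generated by the logits and disturbances observed before choosing $u_t$. Take $\mu_t=\mathbb E_t\nu_t$. For adapted actions, $e_t$ is $\mathcal F_t$-measurable, so $\mathbb E\,e_t^\top\delta_t=0$.

Lemma 3 in Appendix B constructs adapted matrices $C_t$ with $\|X_tC_t\|_{\rm F}=r_t$. Let $\widetilde Z_t$ be the trace of $(X_tC_t)$. That lemma and (4) give
$$\mathbb E\,\mathrm{Reg}\le\mathcal E_\lambda+\mathbb E\sum_t\|\widetilde Z_t^\top\delta_t\|^2+\mathbb E\sum_t\Big(\|a_t-\bar y_t\|^2-\|a_t(\theta_t)-\bar y_t\|^2\Big). \tag{8}$$
Choose $a_t=a_t(\theta_t)$ and apply (7) to each column of $X_tC_t$. The middle term is at most $\sigma_\infty^2\,\mathbb E\sum_tr_t^2\le\sigma_\infty^2\Lambda_T$. This proves (i).

For fixed $k$, Appendix B proves the upper bound in (ii), and Appendix C proves the lower bound. To obtain uniformity, note that $\mathcal R_{T,k}$ is nondecreasing in $k$, because forecasts can be padded with zero maps. Choose $k_0$ with $\sigma_{k_0}$ close to $\sigma_\infty$. For all $k\ge k_0$, the value $\mathcal R_{T,k}$ lies between $\mathcal R_{T,k_0}$ and the bound in (i). Only finitely many smaller $k$ remain. ∎

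Parts (i) and (ii) together settle the regime studied in [1].

**Corollary IV.1.** *Let $k=k(T)\to\infty$, for example $k=\lceil\log_{1/\rho}T\rceil$. Some tuning rule has regret at most $\sigma_\infty^2p\ln T+O(1)$, and every causal controller has worst-case regret at least $(\sigma_\infty^2-o(1))\,p\ln T$.*

*b) Efficient tuning.* The strategies in Theorem IV.1 come from an existence argument. For fixed $k$, the controller in part (ii) also need not be a tuning rule. The simplest choice of hints gives an efficient tuning rule with a larger constant.

**Theorem IV.2.** *Let $c_\star=Y_0^2+4Y_0Y_1$. For every $k$ and every instance, Algorithm 1 with $\mu_t\equiv0$ satisfies*
$$\mathrm{Reg}\le\lambda D^2+c_\star\Lambda_T .$$
*The choice $\lambda=\kappa^2$ gives $\kappa^2D^2+c_\star p\ln(1+T/p)$. The choice $\lambda=\kappa\sqrt{c_\star T}/D$ gives $2\kappa D\sqrt{c_\star T}$.*

The proof is in Appendix D. Each step solves one strongly convex quadratic program over $\Theta$, whose coefficients are updated recursively.

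## V. Scalar Systems and the Microgrid

Let $n=m=1$. Put $f=|F|$, $h_k=\sum_{j<k}f^j$, and $h=h_\infty=1/(1-f)$. Define
$$q_k(\rho)=\max_{0\le\gamma\le h_k}\big\{(1+f\gamma)^2-\rho^2\gamma^2\big\}.$$

We choose the hints by defensive forecasting [16]. Let $\zeta_t=\|Z_t^\top\|_{V_t^{-1}}$. Let $e_t(\mu)$ be the value of $e_t$ that Algorithm 1 would produce with hint $\mu_t=\mu$, and set
$$\phi_t(\mu)=e_t(\mu)-\zeta_t^2\mu .$$
This function is Lipschitz, since $\theta_t$ minimizes a strongly convex quadratic whose linear coefficient is affine in $\mu$. Choose
$$\mu_t=\begin{cases}M&\text{if }\phi_t(M)\ge0,\\ -M&\text{if }\phi_t(M)<0\text{ and }\phi_t(-M)\le0,\\ \text{a zero of }\phi_t\text{ in }(-M,M)&\text{otherwise.}\end{cases} \tag{9}$$

**Theorem V.1.** *For a scalar system and $1\le k\le\infty$, we have $\sigma_k^2=G_0^2W^2s_k$, where*
$$s_k=\sup_{0\le\rho_1<1<\rho_2}\frac{(\rho_2^2-1)\,q_k(\rho_1)+(1-\rho_1^2)\,q_k(\rho_2)}{(\rho_2^2-1)(\rho_1-f)^2+(1-\rho_1^2)(\rho_2-f)^2}. \tag{10}$$
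*In particular,*
$$s_\infty=\tfrac12\max_{0\le\gamma\le h}\,(h^2-\gamma^2)(h+1+f\gamma). \tag{11}$$
*For every $k$ and every instance, Algorithm 1 with the hints (9) satisfies $\mathrm{Reg}\le\lambda D^2+\sigma_\infty^2\Lambda_T$.*

The proof is in Appendix E. It also shows that an approximate zero with $|\phi_t(\mu_t)|\le1/T$ adds at most $4M$ to the regret, so bisection suffices.

For the battery model $A=B=1$, the Riccati equation gives $G_0^2=Q$ and $h=\frac12+\sqrt{\frac14+R/Q}$. For example, $R=2Q$ gives $\sigma_\infty^2=\frac{32}{3\sqrt3}QW^2$. Since $\max_{0\le x\le1}(1-x^2)(1+x)=32/27$, we also obtain
$$\sigma_\infty^2\sim\frac{16}{27}\,W^2\,\frac{R^{3/2}}{Q^{1/2}}\qquad\text{as }R/Q\to\infty .$$
This is the unavoidable cost of tuning, per parameter and per unit of $\ln T$, when grid exchange is expensive and the prediction horizon is long.

## VI. Conclusion

The minimax regret of last-layer tuning in linear-quadratic MPC is $(\sigma_k^2+o(1))\,p\ln T$. For a single battery, both the constant and a rule attaining its long-horizon value are explicit.

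Two questions remain open. We do not have an efficient rule with the optimal constant for general multivariable plants or for fixed $k$. Also, our lower bound uses affine offsets and revisions of the forecasts between steps. The model of [1] permits both, but a model that excludes them may have a smaller constant.

## References

[1] R. Wu, J. Ai, T. S. Bartels, and T. Li, "Context-aware model predictive control for microgrid energy management via LLMs," arXiv:2512.05876, 2025.

[2] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[3] H. Qiu, E. Esposito, and M. Zhang, "Exploiting curvature in online convex optimization with delayed feedback," *ICML*, 2025.

[4] Y. Xu, "Online control via counterfactual tracking," arXiv:2607.13029, 2026.

[5] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, 2001.

[6] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, vol. 43, 2001.

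[7] E. Takimoto and M. K. Warmuth, "The minimax strategy for Gaussian density estimation," *COLT*, 2000.

[8] J. Forster and M. K. Warmuth, "Relative loss bounds for temporal-difference learning," *Machine Learning*, vol. 51, 2003.

[9] L.-B. Fiechtner and J. Blanchet, "Distributionally robust regret in linear-quadratic control," arXiv:2612.17705, 2026.

[10] C. Yu, G. Shi, S.-J. Chung, Y. Yue, and A. Wierman, "Competitive control with delayed imperfect information," *ACC*, 2022.

[11] A. Jacobsen and A. Cutkosky, "Online linear regression in dynamic environments via discounting," arXiv:2405.19175, 2024.

[12] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[13] R. S. Sutton, "Learning to predict by the methods of temporal differences," *Machine Learning*, vol. 3, 1988.

[14] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin, "A stochastic view of optimal regret through minimax duality," *COLT*, 2009.

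[15] A. Rakhlin and K. Sridharan, "Online nonparametric regression," *COLT*, 2014.

[16] V. Vovk, A. Takemura, and G. Shafer, "Defensive forecasting," *AISTATS*, 2005.

[17] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," *COLT*, 2008.

[18] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," *COLT*, 2018.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\Phi_t(x)=x^\top Px+2x^\top F^\top\nu_t$, with $\nu_T=0$. The Riccati equation and the recursion $\nu_t=Pw_t+F^\top\nu_{t+1}$ give
$$x_t^\top Qx_t+u_t^\top Ru_t+\Phi_{t+1}(x_{t+1})-\Phi_t(x_t)=\|u_t+Kx_t\|_S^2+2(u_t+Kx_t)^\top B^\top\nu_t+c_t,$$
where $c_t$ depends only on the disturbances. The right side equals $\|a_t-y_t\|^2+c_t-\|y_t\|^2$.

Summing shows that $J-\sum_t\|a_t-y_t\|^2$ does not depend on the inputs. It equals $J^\star$, because $a_t=y_t$ is feasible offline. Applying the same identity to the MPC window, with forecasts in place of disturbances, gives $a_t(\theta)$. ∎

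*Proof of Lemma 2.* The Hessian of $\Psi_t$ is $2V_t$. Hence $\Psi_t(\theta)\ge\Psi_t(\theta_t)+\|\theta-\theta_t\|^2_{V_t}$ on $\Theta$, and completing the square yields
$$\Psi_t(\theta)-2\xi_t^\top\theta\ge\Psi_t(\theta_t)-2\xi_t^\top\theta_t-\|\xi_t\|^2_{V_t^{-1}}.$$
For $t<T-1$ take $\theta=\theta_{t+1}$. The left side then equals $\Psi_{t+1}(\theta_{t+1})-\|a_{t+1}(\theta_{t+1})-\bar y_{t+1}\|^2$. For $t=T-1$ take a minimizer $\theta^\star$ of $J(\theta)$. Summing, and using $\Psi_0(\theta_0)\ge\|a_0(\theta_0)-\bar y_0\|^2$, we obtain
$$\sum_t\Big(\|a_t(\theta_t)-\bar y_t\|^2-\|a_t(\theta^\star)-\bar y_t\|^2+2\xi_t^\top(\theta^\star-\theta_t)\Big)\le\lambda D^2+\sum_t\|\xi_t\|^2_{V_t^{-1}}.$$

The trace of $(a_t(\theta^\star)-a_t)$ is $e_t+Z_t(\theta^\star-\theta_t)$. Expanding the squares in Lemma 1 around $\bar y_t$ and applying (3) therefore gives
$$\mathrm{Reg}=\sum_t\Big(\|a_t-\bar y_t\|^2-\|a_t(\theta^\star)-\bar y_t\|^2+2e_t^\top\delta_t+2\xi_t^\top(\theta^\star-\theta_t)\Big).$$
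The last two displays imply (4). ∎

## Appendix B. Proof of Theorem IV.1: Upper Bounds

The first lemma shows that normalizing by $V_t$ almost commutes with taking the trace.

**Lemma 3.** *There are matrices $C_t$, determined by $X_0,\dots,X_t$, with $C_tC_t^\top=V_t^{-1}$ and the following property. In any scenario with adapted $X_t$, the trace $\widetilde Z_t$ of $(X_tC_t)$ satisfies $\|\widetilde Z_t\|^2_{\rm F}\le\beta_0^2\kappa^2/\lambda$ and*
$$\mathbb E\sum_t\|\xi_t\|^2_{V_t^{-1}}\le\mathbb E\sum_t\|\widetilde Z_t^\top\delta_t\|^2+\frac{2M^2\beta_0\beta_1\kappa^2p}{\lambda}.$$

*Proof.* Set $C_{-1}=\lambda^{-1/2}I$ and $C_t=C_{t-1}\Gamma_t$, where
$$\Gamma_t=(I+C_{t-1}^\top X_t^\top X_tC_{t-1})^{-1/2}.$$
Induction gives $C_tC_t^\top=V_t^{-1}$, so $\|X_tC_t\|_{\rm F}=r_t\le\kappa/\sqrt\lambda$. Also,
$$0\preceq I-\Gamma_t\preceq I-\Gamma_t^2=C_t^\top X_t^\top X_tC_t .$$
Thus $\Gamma_t$ is a contraction and $\|I-\Gamma_t\|\le r_t^2$.

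We have $Z_tC_t=\sum_jF^j\bar B\,X_{t-j}C_{t-j}\,\Gamma_{t-j+1}\cdots\Gamma_t$. Therefore
$$\|Z_tC_t\|_{\rm F},\ \|\widetilde Z_t\|_{\rm F}\le\sum_j\|F^j\bar B\|\,r_{t-j}=:\bar r_t,$$
$$\|Z_tC_t-\widetilde Z_t\|_{\rm F}\le\sum_j\|F^j\bar B\|\,r_{t-j}\sum_{i=0}^{j-1}r_{t-i}^2=:\hat r_t .$$
The first line gives the stated bound on $\widetilde Z_t$. Since $\|\xi_t\|_{V_t^{-1}}=\|(Z_tC_t)^\top\delta_t\|$ and $\mathbb E_t\|\delta_t\|^2\le M^2$,
$$\mathbb E_t\Big[\|\xi_t\|^2_{V_t^{-1}}-\|\widetilde Z_t^\top\delta_t\|^2\Big]\le2M^2\bar r_t\hat r_t .$$

Hölder's inequality gives $\sum_tr_{t-j'}r_{t-j}r_{t-i}^2\le\sum_tr_t^4$ for all shifts. Hence $\sum_t\bar r_t\hat r_t\le\beta_0\beta_1\sum_tr_t^4$. Finally, Cauchy–Schwarz and convexity of $V\mapsto\operatorname{tr}V^{-1}$ give
$$r_t^4\le\kappa^2\operatorname{tr}(V_t^{-2}X_t^\top X_t)\le\kappa^2\big(\operatorname{tr}V_{t-1}^{-1}-\operatorname{tr}V_t^{-1}\big).$$
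Thus $\sum_tr_t^4\le\kappa^2p/\lambda$. ∎

To replace $\sigma_\infty$ by $\sigma_k$, we modify an arbitrary scenario so that it becomes $k$-representable. Put $c_1=\max\{1,\,2\|P^{-1}F^\top\|M/W\}$.

**Lemma 4.** *For every integer $N\ge1$ there is a constant $c(N)$, depending only on $N$, $W$ and the plant, with the following property. For every scenario there is a sequence $(\delta_t')$ such that the $\delta'_t/(1+c_1/N)$ are the innovations of a $k$-representable scenario on the same filtration, and*
$$\mathbb E\sum_t\|\delta_t-\delta_t'\|^2\le c(N)\,\mathbb E\sum_t\operatorname{dist}(\bar y_t,\mathcal A_k)^2 .$$

*Proof.* Let $\varsigma$ be $W$ times the least nonzero singular value of $G_0$. Within the range of $G_0$, the set $\mathcal A_k$ contains the ball of radius $\varsigma$. Hence $\bar y_t\in(1+1/N)\mathcal A_k$ outside the event
$$\mathcal B_t^0=\{\operatorname{dist}(\bar y_t,\mathcal A_k)>\varsigma/N\}.$$

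*Step 1: a slowly varying cutoff.* For $0\le t\le\ell$, define increasing $\mathcal F_t$-measurable events
$$\mathcal B_t^{i+1}=\mathcal B_t^i\cup\mathcal B_{t-1}^i\cup\big\{\mathbb P(\mathcal B_{t+1}^i\mid\mathcal F_t)>1/N\big\},$$
where events with other time indices are empty. Markov's inequality gives $\sum_t\mathbb P(\mathcal B_t^{i+1})\le(N+2)\sum_t\mathbb P(\mathcal B_t^i)$. Let
$$\chi_t=\tfrac1N\min\big(\{i:\mathcal B_t^i\text{ occurs}\}\cup\{N\}\big).$$
Then $\chi_t=0$ on $\mathcal B^0_t$. Since $\{\chi_t<1\}=\mathcal B_t^{N-1}$,
$$\sum_t\mathbb P(\chi_t<1)\le(N+2)^{N-1}\frac{N^2}{\varsigma^2}\,\mathbb E\sum_t\operatorname{dist}(\bar y_t,\mathcal A_k)^2. \tag{12}$$

The inclusion $\mathcal B_t^i\subseteq\mathcal B_{t+1}^{i+1}$ gives $\chi_{t+1}\le\chi_t+1/N$. If $\chi_t=i/N$ with $i\ge2$, then $\mathcal B_t^{i-1}$ fails, so $\mathcal B_{t+1}^{i-2}$ has conditional probability at most $1/N$. Thus $\chi$ drops by more than $1/N$ with conditional probability at most $1/N$. It follows that $\mathbb E_t|\chi_{t+1}-\chi_t|\le2/N$.

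*Step 2: the modified scenario.* Set
$$\epsilon_t=(\chi_{t+1}-\chi_t)F^\top\mu_{t+1},\qquad w_t'=\chi_tw_t-P^{-1}\mathbb E_t\epsilon_t,\qquad \mu_t'=\chi_t\mu_t .$$
Then
$$\delta_t':=Pw_t'+F^\top\mu'_{t+1}-\mu_t'=\chi_t\delta_t+\epsilon_t-\mathbb E_t\epsilon_t .$$
Since $\mathbb E_t\delta'_t=0$ and $\mu'_\ell=0$, these are the hints and innovations generated by $(w_t')$. Moreover, $\|w_t'\|\le(1+c_1/N)W$ and $\bar B^\top\mu_t'\in(1+1/N)\mathcal A_k$. Dividing by $1+c_1/N$ therefore gives a $k$-representable scenario. Finally,
$$\mathbb E\|\delta_t-\delta_t'\|^2\le2M^2\,\mathbb P(\chi_t<1)+2\|F\|^2M^2\big(\mathbb P(\chi_t<1)+\mathbb P(\chi_{t+1}<1)\big),$$
and (12) completes the proof. ∎

*Upper bound in (ii).* Play $a_t=\bar y_t$ in (8). Since $a_t(\theta_t)\in\mathcal A_k$, the last term of (8) is at most $-\mathbb E\sum_t\operatorname{dist}(\bar y_t,\mathcal A_k)^2$. For the middle term, use
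$$\|\widetilde Z_t^\top\delta_t\|^2\le(1+1/N)\|\widetilde Z_t^\top\delta_t'\|^2+(1+N)\frac{\beta_0^2\kappa^2}{\lambda}\|\delta_t-\delta_t'\|^2 .$$
Choose $\lambda=(1+N)\beta_0^2\kappa^2c(N)$, which does not depend on $T$. By Lemma 4, the negative term absorbs the contribution of $\delta_t-\delta'_t$. Applying (7) to the modified scenario gives
$$\mathbb E\,\mathrm{Reg}\le\mathcal E_\lambda+(1+1/N)(1+c_1/N)^2\sigma_k^2\Lambda_T .$$
By duality, the same bound holds for $\mathcal R_{T,k}$. Divide by $\ln T$, let $T\to\infty$, and then let $N\to\infty$. ∎

## Appendix C. Proof of Theorem IV.1: Lower Bound

We repeat a nearly extremal scenario and center the forecasts at a running parameter estimate. Similar recentering appears in quadratic games without dynamics [7], [17].

*Step 1: one block.* Fix $k$ and $0<s<\sigma_k^2$. For a scenario and adapted $(\alpha_t)$, write
$$\Xi=\sum_t\alpha_t^\top(y_t-\bar y_t),\qquad\Omega=\sum_t\|\alpha_t\|^2 .$$
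Choose a $k$-representable scenario, of some length $\ell$, and $(\alpha_t)$ with $\mathbb E\Xi^2>s\,\mathbb E\Omega$. Projecting $\alpha_t$ onto the range of $G_0$ preserves $\Xi$ and cannot increase $\Omega$. We may therefore assume $\alpha_t=G_0\tilde\alpha_t$ and $\mathbb E\Omega=1$.

Scale the disturbances by a factor $1-\epsilon<1$ so that $\mathbb E\Xi^2=s$. Then $\bar y_t=\sum_{j<k}G_j\hat w_{t,j}$ for some $\mathcal F_t$-measurable $\hat w_{t,j}\in(1-\epsilon)\mathcal W$.

Multiply $(w_t)$ and $(\alpha_t)$ by two independent fair signs, both included in $\mathcal F_0$. The preceding properties persist, and now
$$\mathbb E\Xi=0,\qquad\mathbb Ew_t=0,\qquad\mathbb E[\Xi w_t]=0. \tag{13}$$
Fix $c>0$ such that $c\|\tilde\alpha_t\|\le\min\{L,\epsilon W/D\}$ always holds.

*Step 2: the instance.* Let $N=\lfloor(T-k)/(p\ell)\rfloor$. Concatenate $pN$ independent copies of the block, arranged in $p$ phases of $N$ blocks. Set all later disturbances and forecasts to zero. Let $\Xi_i$ and $\Omega_i$ be the copies of $\Xi$ and $\Omega$ in block $i$. If block $i$ is the $j$th block of its phase, put $\bar\eta_i=1/(j+j_0)$. Let $v_i$ be the coordinate vector indexed by its phase.

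Choose a closed ball in $\Theta$ with center $\vartheta_0$ and radius $2\varrho$, and define
$$\vartheta_i=\vartheta_{i-1}+c^{-1}\eta_i\Xi_iv_i,\qquad \eta_i=\bar\eta_i\,\mathbf 1\{\|\vartheta_{i-1}-\vartheta_0\|\le\varrho\}.$$
If $j_0\ge\max|\Xi|/(c\varrho)$, this martingale stays in $\Theta$. It freezes once it leaves the ball of radius $\varrho$. By Chebyshev's inequality, that happens with probability at most $\epsilon':=ps/(c^2\varrho^2j_0)$. Hence $\mathbb E\eta_i\ge(1-\epsilon')\bar\eta_i$.

At a time $t$ in block $i$, present the maps
$$g_\theta(d_{t|t})=\hat w_{t,0}+c\,\tilde\alpha_t\,v_i^\top(\theta-\vartheta_{i-1}),\qquad g_\theta(d_{t+j|t})=\hat w_{t,j}\quad(1\le j<k).$$
They satisfy Assumption 2, and $a_t(\theta)=\bar y_t+c\,\alpha_tv_i^\top(\theta-\vartheta_{i-1})$.

*Step 3: the regret.* From now on, $y_t$ refers to the whole instance. Condition on all earlier blocks and on the current block's filtration at time $t$. This includes everything the controller has observed. Later blocks have mean-zero disturbances, so the conditional mean of $y_t$ is still $\bar y_t$. Every causal controller therefore satisfies $\mathbb E\|a_t-y_t\|^2\ge\mathbb E\|\bar y_t-y_t\|^2$.

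Compare with the parameter $\vartheta_{pN}$. Put
$$\Delta_i=c\,v_i^\top(\vartheta_{pN}-\vartheta_{i-1})=\sum_{l\ge i}\eta_l\Xi_l,$$
where sums over $l$ are restricted to the phase of $i$. Lemma 1 gives
$$\mathbb E\,\mathrm{Reg}\ge\sum_i\mathbb E\Big[2\Delta_i\sum_{t\in\text{block }i}\alpha_t^\top(y_t-\bar y_t)-\Delta_i^2\Omega_i\Big].$$

The inner sum equals $\Xi_i$ plus terms $\alpha_t^\top G_{\tau-t}w_\tau$, with $\tau$ in a later block $i'$. Each product $\eta_l\Xi_l\,\alpha_t^\top G_{\tau-t}w_\tau$ has mean zero. To see this, condition on the blocks before $\max\{l,i'\}$. The three identities in (13) cover the cases $l>i'$, $l<i'$ and $l=i'$, respectively.

Conditioning in the same way gives
$$\mathbb E[\Delta_i\Xi_i]=s\,\mathbb E\eta_i,\qquad \mathbb E[\Delta_i^2\Omega_i]\le\bar\eta_i^2\,\mathbb E[\Xi^2\Omega]+s\sum_{l>i}\bar\eta_l^2 .$$
Consequently, for $j_0$ large enough that $\epsilon'<1/2$,
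$$\mathbb E\,\mathrm{Reg}\ge p\sum_{j=1}^N\Big(\frac{2s(1-\epsilon')}{j+j_0}-\frac{s(j-1)+\mathbb E[\Xi^2\Omega]}{(j+j_0)^2}\Big)\ge(1-2\epsilon')\,s\,p\ln T-O(1).$$
The distribution of the instance does not depend on the controller, so this bounds $\mathcal R_{T,k}$ from below. Divide by $\ln T$ and let $T\to\infty$. Then let $j_0\to\infty$ and $s\uparrow\sigma_k^2$. ∎

## Appendix D. Proof of Theorem IV.2

With zero hints, $\delta_t=Pw_t$ and $\xi_t=\sum_jX_{t-j}^\top G_jw_t$. Since $V_t$ is nondecreasing, $\|\xi_t\|_{V_t^{-1}}\le W\sum_j\|G_j\|r_{t-j}$. Young's inequality and (5) give
$$\sum_t\|\xi_t\|^2_{V_t^{-1}}\le Y_0^2\Lambda_T .$$

Let $\omega_t=\|\theta_{t+1}-\theta_t\|_{V_{t+1}}$ for $0\le t<T-1$, and let $\omega_t=0$ otherwise. Adding the first-order optimality conditions for $\theta_t$ and $\theta_{t+1}$ gives
$$\omega_t^2\le\big(\xi_t-X_{t+1}^\top a_{t+1}(\theta_t)\big)^\top(\theta_{t+1}-\theta_t).$$
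Hence $\omega_t\le\|\xi_t\|_{V_t^{-1}}+Y_0r_{t+1}$, and so $\sum_t\omega_t^2\le4Y_0^2\Lambda_T$.

Next, we have
$$e_t^\top\delta_t=\sum_j(G_jw_t)^\top X_{t-j}(\theta_t-\theta_{t-j}),\qquad \|X_\tau(\theta_{\tau+j}-\theta_\tau)\|\le r_\tau\sum_{i=0}^{j-1}\omega_{\tau+i}.$$
By Cauchy–Schwarz,
$$\sum_te_t^\top\delta_t\le W\sum_j\|G_j\|\sum_{i=0}^{j-1}\sum_\tau r_\tau\omega_{\tau+i}\le2Y_0Y_1\Lambda_T .$$
Substituting into (4) proves the main bound. The dimension-free bound follows from $\Lambda_T\le\kappa^2T/\lambda$. ∎

## Appendix E. Proof of Theorem V.1

In Steps 1–3 we rescale so that $\bar B=P=W=1$, which divides $\sigma_k^2$ by $G_0^2W^2$. If $F<0$, multiplying $w_t$ and $\alpha_t$ by $(-1)^t$ reduces to $F=f$. Then $z_t=fz_{t-1}+\alpha_t$, and $k$-representability means $|\mu_t|\le h_k$.

*Step 1: $\sigma_k^2\ge s_k$.* Take deterministic $\gamma_t\in[0,h_k]$ with $\gamma_t\le1+f\gamma_{t+1}$ and terminal value zero. Choose a Markov chain of signs $\varepsilon_t$ with
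$$\mathbb E_t\varepsilon_{t+1}=\frac{\varepsilon_t\gamma_t}{1+f\gamma_{t+1}},$$
and set $w_t=\varepsilon_{t+1}$. The hints $\mu_t=\varepsilon_t\gamma_t$ satisfy $\mathbb E_t\delta_t=0$. This scenario is therefore $k$-representable, and $\mathbb E_t\delta_t^2=(1+f\gamma_{t+1})^2-\gamma_t^2$. For deterministic $z_t$, inequality (7) becomes
$$\sum_tz_t^2\big((1+f\gamma_{t+1})^2-\gamma_t^2\big)\le\sigma_k^2\sum_t(z_t-fz_{t-1})^2. \tag{14}$$

This extends to every $z\in\ell_2(\mathbb Z)$ and every nondecreasing sequence $(\gamma_t)_{t\in\mathbb Z}$ in $[0,h_k]$. Indeed, such a sequence satisfies $\gamma_t\le1+f\gamma_{t+1}$. So does $\min\{\gamma_t,h_{N'-t}\}$, which vanishes at $t=N'$. Apply (14) to the latter sequence on $[-N,N']$, with $z$ truncated to $[-N,N]$. Then let $N'\to\infty$, followed by $N\to\infty$.

Now take $z_t=\rho_2^t$ for $t\le0$ and $z_t=\rho_1^t$ for $t\ge1$. Let $\gamma_t$ be a fixed maximizer in $q_k(\rho_2)$ for $t\le0$, and a fixed maximizer in $q_k(\rho_1)$ for $t\ge1$. Adding the two optimality inequalities shows that this sequence is nondecreasing. Inequality (14) becomes
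$$\frac{q_k(\rho_1)}{1-\rho_1^2}+\frac{q_k(\rho_2)}{\rho_2^2-1}\le\sigma_k^2\Big(\frac{(\rho_1-f)^2}{1-\rho_1^2}+\frac{(\rho_2-f)^2}{\rho_2^2-1}\Big).$$
Thus $s_k\le\sigma_k^2$.

*Step 2: $\sigma_k^2\le s_k$.* We use a potential argument in the style of the Burkholder method [18]. By (10), there is a real number $v$ such that, for all $0\le\rho_1<1<\rho_2$,
$$\frac{q_k(\rho_1)-s_k(\rho_1-f)^2}{1-\rho_1^2}\le v\le\frac{s_k(\rho_2-f)^2-q_k(\rho_2)}{\rho_2^2-1}.$$
By continuity, $q_k(\rho)+v(\rho^2-1)\le s_k(\rho-f)^2$ for all $\rho\ge0$. Take $\rho=|z'|/|z|$ and use continuity at $z=0$. For all real $z,z'$ and all $\gamma\in[0,h_k]$, this gives
$$z^2(1+f\gamma)^2-z'^2\gamma^2+v(z'^2-z^2)\le s_k(z'-fz)^2. \tag{15}$$

Extend any $k$-representable scenario by setting $w_t=\mu_t=\alpha_t=0$ after its end, so that $z_t\to0$. Since $\mathbb E_t\delta_t^2\le\mathbb E_t(1+f|\mu_{t+1}|)^2-\mu_t^2$ and $z_{-1}=0$,
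$$\mathbb E\sum_tz_t^2\delta_t^2\le\mathbb E\sum_{t\ge0}\big(z_{t-1}^2(1+f|\mu_t|)^2-z_t^2\mu_t^2\big)\le s_k\,\mathbb E\sum_t\alpha_t^2 .$$
The last inequality sums (15), whose $v$-terms telescope to zero.

*Step 3: formula (11).* Put $U(\gamma)=h^2-\gamma^2$ and $s(\gamma)=\frac12U(\gamma)(h+1+f\gamma)$. Expanding with $h=1+fh$ verifies the identity
$$s(\gamma)\alpha^2+U(1+f\gamma)z^2-U(\gamma)(fz+\alpha)^2=2f(h-\gamma)\Big(z-\frac{h+\gamma}{2}\alpha\Big)^2. \tag{16}$$
Let $\bar s=\max_{[0,h]}s(\gamma)$. Taking $z=1$ and $\alpha=\rho-f$ gives $q_\infty(\rho)+h^2(\rho^2-1)\le\bar s(\rho-f)^2$. Substituting this into (10) shows that $s_\infty\le\bar s$.

Conversely, for $\gamma<h$, take $\rho_1=f$ and $\rho_2=f+2/(h+\gamma)>1$. Since $q_\infty(f)\ge(1-f^2)h^2$, the ratio in (10) is at least
$$\frac{U(\gamma)\rho_2^2-U(1+f\gamma)}{(\rho_2-f)^2}.$$
By (16), this equals $s(\gamma)$. Hence $s_\infty=\bar s$.

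*Step 4: the tuning rule.* Return to the original units, in which $M=PWh$, and put $\gamma_t=|\mu_t|/(PW)\in[0,h]$. Then
$$\delta_t^2+2\mu_t\delta_t=(Pw_t+F\mu_{t+1})^2-\mu_t^2\le P^2W^2\big(U(\gamma_t)-U(1+f\gamma_{t+1})\big).$$
Both values of $U$ here are nonnegative. Since $V_t\succeq V_{t-1}$, we have $\zeta_t\le f\zeta_{t-1}+|\bar B|r_t$, with $\zeta_{-1}=0$. Therefore (16) gives
$$\sum_t\zeta_t^2(\delta_t^2+2\mu_t\delta_t)\le P^2W^2\sum_t\big(U(\gamma_t)\zeta_t^2-U(1+f\gamma_t)\zeta_{t-1}^2\big)\le\sigma_\infty^2\sum_tr_t^2 .$$
Because $\|\xi_t\|^2_{V_t^{-1}}=\zeta_t^2\delta_t^2$, Lemma 2 yields
$$\mathrm{Reg}\le\lambda D^2+\sigma_\infty^2\Lambda_T+2\sum_t\phi_t(\mu_t)\,\delta_t .$$

Finally, $|\mu_t+\delta_t|\le PW+fM=M$. Hence $\delta_t\le0$ when $\mu_t=M$, and $\delta_t\ge0$ when $\mu_t=-M$. In each case of (9), $\phi_t(\mu_t)\delta_t\le0$, which proves the bound. If the zero is only approximate, with $|\phi_t(\mu_t)|\le1/T$, then $|\delta_t|\le2M$ shows that the last term is at most $4M$. ∎
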